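# Right-Uniqueness of Hilbert's epsilon Shortens First-Order Proofs Non-Elementarily

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilbert's $\varepsilon$ can be read as a *committed* choice, which depends on a description and the values of its parameters, or as a *right-unique* choice, which depends only on the set described. The second reading is expressed by the extensionality axiom (E2). In classical first-order logic with equality, both readings prove the same $\varepsilon$-free sentences. We show that the lengths of the proofs can differ non-elementarily.

We give existential sentences $F_n$ over a fixed finite signature that have proofs of size $O(n^2)$ with one unary choice function and one instance of (E2). Every proof without (E2) has size at least one seventh of a tower of $n-2$ twos. This lower bound admits arbitrary cuts, full equality reasoning, and any number of nested Skolem functions for arbitrary formulas.

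Two upper bounds accompany the result. For choice functions without arguments, (E2) can be removed at polynomial cost. For existential sentences, a tower of polynomial height always suffices.

# 1 Overview

## 1.1 Localizing the Question

Wirth [2011] asks what the proper semantics of Hilbert's $\varepsilon$ is when the aim is to find and write down proofs. His answer keeps the commitment to a choice and discards right-uniqueness as an overspecification. An $\varepsilon$-term becomes a function symbol with a *choice-condition*, and its only axiom says that it picks a witness if there is one.

Bourbaki and Leisenring [1969] assume in addition

$$\forall y.\,(A_0\Leftrightarrow A_1)\ \Rightarrow\ \varepsilon y.\,A_0=\varepsilon y.\,A_1 . \tag{E2}$$

There are two reasons to expect that little is lost without this axiom. First, it yields no new $\varepsilon$-free theorems. Second, Wirth's Theorem 8.6 recovers it for two $\varepsilon$-terms that are subordinate to no binder, by making the second choice follow the first.

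This leaves open what happens under binders. Can committed choices, arranged as cleverly as we like, always do the work of right-unique ones at a reasonable cost? We show that they cannot.

## 1.2 What Is New

Put $2_0:=1$ and $2_{n+1}:=2^{2_n}$. We work in the classical predicate calculus with equality and modus ponens, and measure proofs by their number of symbols. An *intensional* proof may introduce choice functions for arbitrary formulas, including formulas that contain earlier choice functions. An *extensional* proof may also use (E2).

**Main Theorem.** *There are existential sentences $F_n$ $(n\ge2)$ of size $O(n)$, over a fixed finite signature and without choice functions, such that:*

1. *$F_n$ has an extensional proof of size $O(n^2)$. It uses one choice function, $\lambda x.\,\varepsilon y.\,(x\approx y)$ for a predicate symbol $\approx$, and one instance of (E2).*
2. *Every intensional proof of $F_n$ has size at least $2_{n-2}/7$.*

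The two parts are Theorems 4.4 and 6.1. The non-elementary speed-ups by $\varepsilon$-terms and liberalized $\delta$-rules that we know of are measured against cut-free calculi (cf. § A). Here the slower calculus is the whole $\varepsilon$-calculus with equality, with no restriction on lemmas.

One argument is the least that a choice function needs for this effect (Proposition 6.3). For existential sentences, the gap never exceeds a tower of polynomial height (Theorem 6.4).

## 1.3 Organization

§ 2 explains the idea, and § 3 fixes the calculi. The sentences $F_n$ and their short proofs are in § 4. In § 5 we build the structure that defeats all short intensional proofs, and in § 6 we state the bounds. Discussion and conclusion follow in §§ 7 and 8. Earlier work is reviewed in § A. Apart from the proof of Theorem 6.1, the proofs are collected at the end.

# 2 Introduction to Committed and Right-Unique Choice

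## 2.1 Choosing Representatives

**Example 2.1 (Selector).** Let $\approx$ be an equivalence relation and let $f(x):=\varepsilon y.\,(x\approx y)$. Committed choice tells us only that $f(x)\approx x$, which the identity function satisfies. With (E2) we also know that $x\approx x'$ implies $f(x)=f(x')$. Thus $f$ is a *selector*: it picks one representative from each class.

For finitely many named elements, a selector can be imitated by a case distinction that takes the first equivalent element on the list. An inductive argument, however, may concern far more elements than it names.

## 2.2 How a Selector Stores Lists

Consider a tree whose vertices are equivalence classes. Suppose that any *member* $z$ of a class, together with a datum $p$, determines a child of that class, and that for fixed $z$ different data give different children. A child need not reveal $p$, because another member may reach the same child with another datum.

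A selector removes this ambiguity at all vertices at once. Relative to the selected members, every child stands for at most one datum, and a branch stands for a list of data.

We combine such a tree with a contradiction that is easy to derive with lists and invisible from any small neighborhood. The main work is to show that committed choices can always be made by inspecting small neighborhoods.

# 3 Formal Presentation of Our Syntax

## 3.1 Basic Notions and Notation

Our logic is one-sorted and has equality, the connectives $\neg,\wedge,\vee,\Rightarrow,\Leftrightarrow$, and the quantifier $\exists$. We read $\forall$ as $\neg\exists\neg$ and identify formulas that differ only in the names of bound variables. We write $A\{x\mapsto t\}$ for capture-avoiding substitution. The *size* of an expression is its number of symbol occurrences, not counting punctuation.

## 3.2 Choice-Conditions and Proofs

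**Definition 3.1 (Choice-Condition).** A *choice-condition* over a signature $\Sigma$ is a finite list of entries

$$f_k:=\lambda\bar x.\ \varepsilon y.\ A_k(\bar x,y)\qquad(k=1,\dots,r).$$

The *choice functions* $f_k$ are distinct new symbols. Each $A_k$ is an arbitrary formula over $\Sigma\cup\{f_1,\dots,f_{k-1}\}$ with free variables among $\bar x,y$.

**Definition 3.2 (Intensional and Extensional Proof).** An *intensional proof* consists of a choice-condition and a list of formulas. Each formula is an axiom or follows from earlier ones by a rule. The axioms are:

- (A1) all instances of propositional tautologies;
- (A2) $t=t$, and $t=u\Rightarrow(A\{x\mapsto t\}\Leftrightarrow A\{x\mapsto u\})$;
- (A3) $A\{y\mapsto t\}\Rightarrow\exists y.\,A$;
- (A4) $\exists y.\,A_k(\bar x,y)\Rightarrow A_k(\bar x,f_k(\bar x))$.

The rules are modus ponens, substitution of a term for a free variable, and the *$\exists$-rule*, which leads from $A\Rightarrow A'$ to $(\exists y.\,A)\Rightarrow A'$ if $y$ is not free in $A'$.

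An *extensional proof* may also use, for $l\le k$ and disjoint lists $\bar x,\bar x'$, the axiom

$$\forall y.\,\big(A_k(\bar x,y)\Leftrightarrow A_l(\bar x',y)\big)\ \Rightarrow\ f_k(\bar x)=f_l(\bar x'). \tag{E2}$$

The *size* of a proof is the total size of its choice-condition and its formulas.

This is Wirth's representation of $\varepsilon$-terms, with all dependencies written as arguments. Our variables correspond to his atoms, (A4) to his $Q_C$, and the order of the list to the well-foundedness of his variable-condition.

**Remark 3.3 (In-Line $\varepsilon$-Terms).** The usual $\varepsilon$-calculus with equality [Zach, 2016, § 2] translates into intensional proofs at polynomial cost. Take one choice function for each $\varepsilon$-type. Critical formulas then follow from (A3) and (A4), and the $\varepsilon$-equality axioms from (A2). Conversely, our short proofs pass into the usual extensional $\varepsilon$-calculus on writing $\varepsilon y.\,(t\approx y)$ for $f(t)$. Hence the non-elementary gap also separates the two traditional calculi.

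## 3.3 Replacing Quantifiers with Predicates

Let $A$ be quantifier-free. Replace the occurrences of maximal subterms not containing $y$, from left to right, with standard new variables $z_1,\dots,z_m$. The result $M(\bar z,y)$, taken up to the name of $y$, is the *matrix* of $A$. Thus $A=M(\bar t,y)$ for terms $\bar t$ without $y$.

For each matrix $M$ take a predicate symbol $Q_M$. The translation $A^\circ$ fixes atomic formulas, commutes with the connectives, and is given on quantifiers by

$$(\exists y.\,A)^\circ:=Q_M(\bar t),\qquad\text{where }A^\circ=M(\bar t,y).$$

**Lemma 3.4.** *$A^\circ$ is quantifier-free, is no larger than $A$, and has the same free variables. Moreover, $(A\{x\mapsto t\})^\circ=A^\circ\{x\mapsto t\}$.*

# 4 Example: Pigeons on a Grid

## 4.1 The Sentences

Our signature $\Sigma$ has unary predicates $\mathsf{Nat},\mathsf{Cell},\mathsf{Node}$, called *sorts*. It has further predicates $<,\in,\mathsf{Diag},\mathsf{Above},\approx$, and the following function symbols.

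| Symbols | Intended sorts |
|---|---|
| $0$; $\ \mathsf o$; $\ \mathsf{root}$ | $\mathsf{Nat}$; $\ \mathsf{Cell}$; $\ \mathsf{Node}$ |
| $(\cdot)+1,\ \mathsf{card},\ \mathsf{max}$ | $\mathsf{Nat}\to\mathsf{Nat}$ |
| $\mathsf{ex},\ \mathsf{ins}$ | $\mathsf{Nat}\times\mathsf{Nat}\to\mathsf{Nat}$ |
| $\mathsf{right},\ \mathsf{up}$ | $\mathsf{Cell}\to\mathsf{Cell}$ |
| $\mathsf{col},\ \mathsf{row}$ | $\mathsf{Cell}\to\mathsf{Nat}$ |
| $\mathsf{at}$ | $\mathsf{Node}\times\mathsf{Nat}\to\mathsf{Node}$ |
| $\mathsf{push}$ | $\mathsf{Node}\times\mathsf{Cell}\to\mathsf{Node}$ |

In § 4 and its proofs, $i,j,k,t,a,u$ range over numbers, $p,q$ over cells, and $x,y,z$ over nodes. Formally, quantifiers and open axioms carry the corresponding sort guards.

**Definition 4.1 ($B$, $F_n$).** Let $B$ be the quantifier-free conjunction of the following axioms.

*Sorts.*

- (S) Each function symbol respects its intended sorts, and $\approx$ holds only between nodes.

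*Numbers.* Here $\mathsf{ex}(i,j)$ stands for $i+2^j$, and numbers also code finite sets.

- (N1) $\neg\, i<0$; $\quad i<j+1\Leftrightarrow(i<j\vee i=j)$; $\quad i<j\Rightarrow i+1<j+1$.
- (N2) $\mathsf{ex}(i,0)=i+1$; $\quad\mathsf{ex}(i,j+1)=\mathsf{ex}(\mathsf{ex}(i,j),j)$; $\quad\mathsf{ex}(i,j)\ne i$.
- (N3) $u\notin0$; $\quad\mathsf{card}(0)=0$; $\quad j\in\mathsf{ins}(a,u)\Rightarrow(j\in a\vee j=u)$; $\quad u\notin a\Rightarrow\mathsf{card}(\mathsf{ins}(a,u))=\mathsf{card}(a)+1$.
- (N4) $\mathsf{card}(a)=k+1\Rightarrow(\mathsf{max}(a)\in a\wedge\neg\,\mathsf{max}(a)<k)$.

*Grid.*

- (G1) $\mathsf{up}(\mathsf{right}(p))=\mathsf{right}(\mathsf{up}(p))$; $\quad\mathsf{col}(\mathsf{up}(p))=\mathsf{col}(p)$; $\quad\mathsf{row}(\mathsf{right}(p))=\mathsf{row}(p)$.
- (G2) $\mathsf{Diag}(\mathsf o)$; $\quad\mathsf{Diag}(p)\Rightarrow(\mathsf{Diag}(\mathsf{right}(\mathsf{up}(p)))\wedge\mathsf{col}(p)=\mathsf{row}(p))$.
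- (G3) $(\mathsf{Diag}(p)\vee\mathsf{Above}(p))\Rightarrow\mathsf{Above}(\mathsf{up}(p))$.
- (G4) $\mathsf{Above}(p)\Rightarrow\mathsf{col}(p)\ne\mathsf{row}(p)$.

*Tree.*

- (T1) $\approx$ is reflexive, symmetric and transitive on nodes.
- (T2) $\mathsf{push}(z,p)\approx\mathsf{push}(z,q)\Rightarrow p=q$.
- (T3) $z\approx\mathsf{at}(x,i)\Rightarrow\mathsf{at}(\mathsf{push}(z,p),i+1)=\mathsf{push}(z,p)$.
- (T4) $(z\approx\mathsf{at}(x,i)\wedge t<i+1)\Rightarrow\mathsf{at}(\mathsf{push}(z,p),t)\approx\mathsf{at}(x,t)$.

Put $\kappa_0:=0+1$ and $\kappa_{n+1}:=\mathsf{ex}(0,\kappa_n)$. Let $B_n$ be $B\wedge(\mathsf{Cell}(p)\Rightarrow\mathsf{col}(p)<\kappa_n)$. Let $F_n$ be the existential closure of $\neg B_n$.

The grid axioms force different columns to carry different numbers, while $B_n$ allows only $2_n$ numbers. The tree is not needed for this contradiction. It only makes the contradiction quick to derive with a selector.

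## 4.2 The Short Proofs

Let $f:=\lambda x.\,\varepsilon y.\,(x\approx y)$. The next two lemmas concern an arbitrary model of the universal closures of $B$ and of (A4) and (E2) for $f$. Write

$$x[t]\doteq p\qquad\text{for}\qquad\mathsf{at}(x,t+1)\approx\mathsf{push}\big(f(\mathsf{at}(x,t)),\,p\big),$$

and call such a $p$ an *entry of $x$ at $t$*.

**Lemma 4.2 (Lists).** *A node has at most one entry at each $t$. For all $x,i,p$ there is a node $y$ with $y[i]\doteq p$ that has the same entries as $x$ at all $t<i$.*

A formula $J(i)$ is *inductive* if $J(0)\wedge\forall i.\,(J(i)\Rightarrow J(i+1))$ holds. We abbreviate this statement by $\mathrm{Ind}(J)$. Note that $B$ contains no induction axiom.

**Lemma 4.3 (Invariant).** *There is a fixed formula $I(i)$ over $\Sigma\cup\{f\}$ such that every such model satisfies $\mathrm{Ind}(I)$ and $\forall k.\,\big(I(k)\Rightarrow\exists p.\,\neg\,\mathsf{col}(p)<k\big)$.*

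**Theorem 4.4 (Short Extensional Proofs).** *$F_n$ has an extensional proof of size $O(n^2)$ whose only choice function is $f$ and which uses one instance of (E2).*

# 5 Formal Presentation of Our Semantics

Throughout § 5, fix $n\ge2$ and put $K:=2_n$ and $R:=\lfloor(K-2)/4\rfloor$. On $\mathbb Z^2$ we use the maximum norm $|\cdot|$.

## 5.1 A Structure That Fails Only Far from Its Centers

The universe of the $\Sigma$-structure $\mathcal S$ is the disjoint union of three sorts. On arguments of the wrong sorts, functions return $0$ and predicates are false.

**Numbers** are the natural numbers, with finite sets coded in binary and the intended meanings of all symbols ($\mathsf{max}(0):=0$).

**Cells.** For $\omega\in\mathbb Z^2$, let $\mathrm{Win}(\omega)$ be the set of integers within distance $R$ of $\omega_1$ or of $\omega_2$. It has at most $4R+2\le K$ elements.

A *sheet* is a triple $S=(\varphi,\omega,k)$ with $\omega\in\mathbb Z^2$ and $k\in\mathbb N$, where $\varphi:\mathbb Z\to\{0,\dots,K-1\}$ is injective on $\mathrm{Win}(\omega)$ and zero elsewhere. The number $k$ only provides infinitely many copies.

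A *cell* is a pair $p=(S,v)$ with $v\in\mathbb Z^2$. Write $p+\delta$ for $(S,v+\delta)$, and put

$$\mathsf{right}(p):=p+(1,0),\quad\mathsf{up}(p):=p+(0,1),\quad\mathsf{col}(p):=\varphi(v_1),\quad\mathsf{row}(p):=\varphi(v_2).$$

Let $\mathsf{Diag}(p)$ mean $v_1=v_2$, and let $\mathsf{Above}(p)$ mean $v_1<v_2$. The cell $(S,\omega)$ is the *center* of $S$. Let $\mathsf o$ be the center of some sheet with $\omega=(0,0)$. The *distance* between $p$ and $p+\delta$ is $|\delta|$. Cells on different sheets have infinite distance.

**Nodes.** Let $\mathbb G$ be the group generated by all cells, subject only to $p^2=1$. Each element has a unique *reduced word*, in which adjacent letters differ. A *node* $x$ consists of a *level* in $\mathbb N$ and a sequence $x_0,x_1,\dots$ in $\mathbb G$ with almost all terms equal to $1$.

- $\mathsf{root}$ has level $0$, and all its terms are $1$.
- $\mathsf{at}(x,i)$ is $x$ with its level set to $i$.
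- If $x$ has level $i$, then $\mathsf{push}(x,p)$ is obtained by replacing $x_i$ with $x_ip$ and setting the level to $i+1$.
- $x\approx y$ holds if both have the same level $i$ and $x_t=y_t$ for all $t<i$.

The *height* of the cell $((\varphi,\omega,k),v)$ is $|v-\omega|$. The height of a node is the largest height of a letter in its reduced words, or $0$ if there is none. Numbers have height $0$. The height $\|\bar a\|$ of a tuple or an assignment is the supremum of the heights of its values, and $0$ for the empty tuple.

**Lemma 5.1.** *$B_n$ is true in $\mathcal S$ under every assignment of height at most $R$.*

## 5.2 What Can Be Seen from a Tuple

For nodes $x,y$ we form a finite list $\Delta(x,y)$. For $t=0,1,\dots$ in turn, it contains the pairs $(t,p)$, where $p$ runs through the reduced word of $x_t^{-1}y_t$. We call $t$ the *position* of the pair.

The *horizon* $h_d(x,y)$ is the position of the $(d+1)$-st pair, or $\infty$ if there is none. The *$d$-sketch* of $(x,y)$ is the list of pairs with position below the horizon. It has at most $d$ members. Exchanging $x$ and $y$ keeps the horizon and reverses the pairs within each position.

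The *nodes of* a tuple $\bar a$ are its node components together with $\mathsf{root}$. Its list of *$d$-visible cells* consists of its cell components, followed by the cells in the $d$-sketches of all ordered pairs of its nodes, in a fixed order.

The *label* of a cell records the values of $\mathsf{col},\mathsf{row},\mathsf{Diag},\mathsf{Above}$. It also records whether the cell is a center and, if so, of which sheet. The label of any other cell does not record its sheet.

**Definition 5.2 ($\equiv_d$).** For tuples of equal length, $\bar a\equiv_d\bar a'$ means:

1. Corresponding components have the same sort, corresponding numbers are equal, and corresponding nodes have the same level.
2. Corresponding pairs of nodes have the same horizon $h_d$, and their $d$-sketches have the same list of positions.
3. Let $q_1,\dots,q_m$ and $q'_1,\dots,q'_m$ be the lists of $d$-visible cells. For all $i,j$ and all $|\delta|\le d$, the cells $q_i+\delta$ and $q'_i+\delta$ have the same label, and $q_i+\delta=q_j$ holds iff $q'_i+\delta=q'_j$.

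This equivalence relation is preserved when components are dropped, repeated or permuted in the same way on both sides.

## 5.3 Programs and Locality

**Definition 5.3 (Program).** An *operation* appends one element to a tuple, according to the following table. Here $p$ is a cell component and $x,y$ are nodes of the tuple, addressed by their places in it. All other data are fixed parts of the operation.

| | Element appended | Cost |
|---|---|---|
| (O1) | a given number or a given center | $1$ |
| (O2) | $p+\delta$ | $\max(1,\lvert\delta\rvert)$ |
| (O3) | $x$ with its level set to a given number | $1$ |
| (O4) | $x$ with $x_t$ replaced by $x_tp$ | $1$ |
| (O5) | the $k$-th cell in the $e$-sketch of $(x,y)$, or $\mathsf o$ if there is none ($e\ge1$) | $e$ |

A *program* $\pi$ is a non-empty finite sequence of operations that fits the sorts of its input. Its *cost* is the sum of their costs. We write $\bar a^\pi$ for the whole extended tuple and $\pi(\bar a)$ for its last component.

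**Lemma 5.4 (Programs).** *The relation $\equiv_{d+1}$ refines $\equiv_d$. If $\pi$ has cost at most $c$, then $\|\bar a^\pi\|\le\|\bar a\|+c$, and $\bar a\equiv_{d+c}\bar b$ implies $\bar a^\pi\equiv_d\bar b^\pi$.*

**Definition 5.5 (Local).** Let $c\ge1$. A relation is *$c$-local* if it is invariant under $\equiv_c$. A function is *$c$-local* if, on each $\equiv_c$-class, it is computed by a single program of cost at most $c$.

**Lemma 5.6 (Composition).** *Equality and the symbols of $\Sigma$ are $2$-local. In any expansion of $\mathcal S$, a term or quantifier-free formula of size at most $s$ whose symbols are $c$-local defines an $sc$-local function or relation.*

## 5.4 The Main Lemma on Witnesses

**Lemma 5.7 (Witnesses).** *Let $d\ge1$ and $\|(\bar a,b)\|\le R-25d^3$. Then there is a program $\pi$ of cost at most $25d^3$ with $(\bar a,b)\equiv_d(\bar a,\pi(\bar a))$.*

The cost does not depend on $K$ or on the number of $\equiv_d$-classes. It is also polynomial in $d$, so that iterating the lemma produces no tower.

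**Corollary 5.8 (Local Choice).** *For every $d$-local relation $X(\bar a,b)$ there is a function $G$ such that:*

1. *$G$ and the relation $X(\bar a,G(\bar a))$ are $26d^3$-local;*
2. *$X(\bar a,b)$ implies $X(\bar a,G(\bar a))$ whenever $\|(\bar a,b)\|\le R-25d^3$.*

# 6 The Cost of Eliminating (E2)

## 6.1 The Lower Bound

**Theorem 6.1 (No Short Intensional Proofs).** *For $n\ge2$, every intensional proof of $F_n$ has size at least $2_{n-2}/7$.*

We give this proof here because it shows how the parts fit together.

**Proof of Theorem 6.1**

Take an intensional proof of $F_n$ of size $s$. As it contains $F_n$, we have $s\ge26$. Apply the translation of § 3.3 to its lines and to the formulas $\exists y.\,A_k$ of its choice-condition.

We expand $\mathcal S$ by steps of two kinds.

- If all symbols of a matrix $M$ are interpreted and local, take $G_M$ from Corollary 5.8, and let $Q_M(\bar a)$ mean $M(\bar a,G_M(\bar a))$.
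- If $(\exists y.\,A_k)^\circ=Q_M(\bar t)$ is interpreted, define $f_k(\bar x):=G_M(\bar t)$.

For $k=1,\dots,r$ we treat the matrices of $\exists y.\,A_k$, inner ones first, and then $f_k$. The remaining matrices come last, again inner ones first. Each matrix is treated only once, and there are at most $2s$ steps.

Suppose all symbols so far are $c$-local, with $c\ge s+26$. By Lemma 5.6 and Corollary 5.8, the symbols of the next step are $26(sc)^3$-local, hence $c^7$-local. So in the end all symbols are $c^*$-local for

$$c^*:=(s+26)^{49^s}.$$

Put $D:=sc^*$. We obtain two facts.

(a) The value of a term of size at most $s$ exceeds the height of the assignment by at most $D$.

(b) For each of our matrices, $M(\bar a,b)$ implies $Q_M(\bar a)$ whenever $\|(\bar a,b)\|\le R-D$.

Assume for a contradiction that $R\ge(s+1)D$.

*Claim.* The translation of the $j$-th line is true under every assignment of height at most $R-(j+1)D$.

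*Proof of Claim.* We use induction on $j\ge1$, together with Lemma 3.4.

The translations of (A1) and (A2) are logically valid. Axiom (A3) becomes $M(\bar t,t)\Rightarrow Q_M(\bar t)$, which holds by (a) and (b). Axiom (A4) becomes $Q_M(\bar t)\Rightarrow M(\bar t,f_k(\bar x))$, which holds by the definitions of $Q_M$ and $f_k$.

Modus ponens preserves the claim. For a substitution $\{x\mapsto t\}$ that changes the formula, apply the induction hypothesis with $x$ reassigned to the value of $t$. This is permitted by (a).

The $\exists$-rule becomes the step from $M(\bar t,y)\Rightarrow A'^\circ$ to $Q_M(\bar t)\Rightarrow A'^\circ$, where $y$ occurs neither in $\bar t$ nor in $A'^\circ$. If $Q_M(\bar t)$ is true, reassign $y$ to the value of $G_M(\bar t)$. Then $M(\bar t,y)$ is true, and the height has grown by at most $D$. The induction hypothesis gives $A'^\circ$. *Q.e.d. (Claim)*

There are at most $s$ lines, so $F_n^\circ$ is true under the assignment of $0$ to all variables. The sentence $F_n$ consists of at most $s$ existential quantifiers followed by $\neg B_n$. Assign to their variables, from the outside in, the values of the corresponding terms $G_M(\bar t)$. This yields an assignment of height at most $sD\le R$ that falsifies $B_n$, contrary to Lemma 5.1.

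Hence $R<(s+1)D$. Using $s\ge26$, we get

$$2_n\le4R+5\le5s(s+1)c^*\le(c^*)^2\le2^{2s\cdot49^s}\le2^{2^{7s}}.$$

Therefore $7s\ge2_{n-2}$. **Q.e.d. (Theorem 6.1)**

A proof in the ordinary predicate calculus is an intensional proof with empty choice-condition. Theorems 4.4 and 6.1 thus give:

**Corollary 6.2.** *No elementary function bounds the growth in size when extensional proofs of $\Sigma$-sentences are turned into intensional proofs, or into proofs of the predicate calculus with equality and cut.*

## 6.2 Two Upper Bounds

**Proposition 6.3 (Choice Functions without Arguments).** *If an extensional proof of size $s$ uses (E2) only for choice functions without arguments, then the same formula has an intensional proof of size polynomial in $s$.*

**Theorem 6.4 (A Tower Suffices).** *There is a constant $\gamma$ such that, over any signature, every existential sentence without choice functions that has an extensional proof of size $s$ has a proof with empty choice-condition of size at most $2_{\gamma s^2}$.*

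For existential sentences, the worst-case cost of removing (E2) is therefore a tower whose height lies between $\Omega(\sqrt s)$ and $O(s^2)$.

# 7 Summary and Discussion

## 7.1 Can Better Choice-Conditions Replace (E2)?

Without arguments they can: each choice is told to follow the finitely many earlier ones. With one argument, a single function has to agree with *itself* across a whole class, and this cannot be arranged in the same way.

Indeed, no term $g(x)$ over any choice-condition can be proved intensionally, from the closure of $B$, to be a selector on nodes. The proof of Theorem 4.4 uses nothing else about $f$, so such a term would give intensional proofs of $F_n$ of size $O(n^2)$.

## 7.2 What Is Not Claimed

The sentences $F_n$ are built for the purpose and say nothing about typical proof search. The bounds concern the calculi of Definition 3.2 and, up to polynomial changes, those of Remark 3.3. We have not formalized Wirth's proof forests or his rules for *descente infinie*.

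The lower bound uses the absence of a coding of finite lists of cells. We make no such claim for theories, like arithmetic, that code finite sequences of all their objects.

# 8 Conclusion

Right-uniqueness adds no $\varepsilon$-free theorems to classical first-order logic, but it can shorten their proofs non-elementarily. Lemmas and committed choices cannot compensate for its absence. A calculus that leaves the $\varepsilon$ underspecified therefore has a reason to offer the choice of representatives for an equivalence relation as a separate rule.

# A The Length of $\varepsilon$-Proofs in the Literature

## A.1 Speed-Ups over Cut-Free Calculi

Statman [1979] and Orevkov [1982] showed that cuts shorten proofs non-elementarily. Non-elementary gaps between cut-free calculi arise from liberalized $\delta$-rules [Baaz & Fermüller, 1995], relaxed eigenvariable conditions [Aguilera & Baaz, 2019], and $\varepsilon$-terms [Baaz & Lolić, 2024]. Baaz & Gamsakhurdia [2026] give a recent survey. These lower bounds do not apply to a calculus with cut.

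## A.2 Eliminating Choice

Moser & Zach [2006] bound the Herbrand complexity of the $\varepsilon$-calculus, and Miyamoto & Moser [2019] include the $\varepsilon$-equality axioms. Theorem 6.4 is a bound of the same kind in the presence of (E2).

Pudlák asked what it costs to remove a Skolem function from proofs with cut [Clote & Krajíček, 1993, Problem 22]. Baaz & Lolić [2024] ask the corresponding question for the $\varepsilon$-calculus. Avigad [2003] obtains polynomial elimination for theories that code finite functions. Baaz, Hetzl & Weller [2012] treat cut-free proofs, and Komara [2019] treats restricted cuts.

These works compare committed choice with no choice. We compare right-unique choice with committed choice, and grant Skolem functions to both sides. Corollary 6.2 answers the *extensional* variant of the question of Baaz and Lolić negatively.

The expressive power of choice operators is studied in [Blass & Gurevich, 2000] and [Otto, 2000]. Otto, too, lets a choice operator act on an auxiliary part of a structure.

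## A.3 Sources of Our Techniques

That Skolem functions need not provide representatives is familiar in model theory. The $p$-adic field has definable Skolem functions [van den Dries, 1984] but does not eliminate imaginaries [Scowcroft & Macintyre, 1993]. Our tree resembles its tree of balls.

The relations $\equiv_d$ follow the idea of locality in [Gaifman, 1982]. Partial injections are the standard means of making the pigeonhole principle locally consistent; cf. [Atserias & Dalmau, 2008]. Matrices go back to [Hilbert & Bernays, 1939].

The passage from $J$ to $J^*$ in the proof of Theorem 4.4 is the method of Gentzen and Solovay. We combine it with a device of the kind used by Ferrante and Rackoff to keep iterated formulas small. Both are presented in [Pudlák, 1998].

Proposition 6.3 iterates the idea of Wirth's proof of his Theorem 8.6. Theorem 6.4 adapts the substitution method of Ackermann [1940].

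# Proofs

**Proof of Lemma 3.4**

Use induction on $A$. The formula $Q_M(\bar t)$ is no larger than $M(\bar t,y)$ and has the same variables apart from $y$. For substitution under $\exists y$, we may assume that $y$ differs from $x$ and does not occur in $t$. The maximal subterms without $y$ of $M(\bar t,y)\{x\mapsto t\}$ are then the terms $t_i\{x\mapsto t\}$. So the matrix is unchanged. **Q.e.d. (Lemma 3.4)**

**Proof of Lemma 4.2**

By (A4) and (T1), $f(z)\approx z$ for every node $z$. By (S), (T1) and (E2), $z\approx z'$ implies $f(z)=f(z')$. Uniqueness of entries follows from (T1) and (T2).

Given $x,i,p$, put $z:=f(\mathsf{at}(x,i))$ and $y:=\mathsf{push}(z,p)$. For $t<i+1$, axiom (T4) gives $\mathsf{at}(y,t)\approx\mathsf{at}(x,t)$, and hence $f(\mathsf{at}(y,t))=f(\mathsf{at}(x,t))$.

If $t<i$, then both $t$ and $t+1$ are below $i+1$ by (N1). So $x$ and $y$ have the same entries at $t$. For $t=i$ we get $f(\mathsf{at}(y,i))=z$, and (T3) gives $\mathsf{at}(y,i+1)=\mathsf{push}(z,p)$. Thus $y[i]\doteq p$. **Q.e.d. (Lemma 4.2)**

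**Proof of Lemma 4.3**

Let $\mathrm{Chain}(x,i)$ be $\forall t<i.\,\exists q.\,(x[t]\doteq q\wedge x[t+1]\doteq\mathsf{right}(q))$. Let $I(i)$ be the conjunction of the following three first-order statements.

- $U(i)$: For every $x$ there is a $y$ such that $x[t]\doteq q$ implies $y[t]\doteq\mathsf{up}(q)$, for all $t<i$ and all $q$.
- $V(i)$: Whenever $\mathrm{Chain}(x,i)$, $t<i$, $x[t]\doteq q$ and $x[i]\doteq p$ hold, we have $\mathsf{row}(q)=\mathsf{row}(p)$.
- $W(i)$: There are $x,p,a$ with $\mathrm{Chain}(x,i)$, $x[i]\doteq p$, $\mathsf{Diag}(p)$ and $\mathsf{card}(a)=i$, such that every entry of $x$ at some $t<i$ satisfies $\mathsf{Above}$, and every $u\in a$ is the $\mathsf{col}$-value of such an entry.

$U(0)$ and $V(0)$ are vacuous. For $W(0)$, take $p:=\mathsf o$, $a:=0$, and a node with entry $\mathsf o$ at $0$. Such a node exists by Lemma 4.2 applied to $\mathsf{root}$. Now assume $I(i)$.

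*$U(i+1)$.* Given $x$, take $y$ from $U(i)$. If $x$ has an entry $q$ at $i$, use Lemma 4.2 to give $y$ the entry $\mathsf{up}(q)$ at $i$. Otherwise keep $y$.

*$V(i+1)$.* Assume $\mathrm{Chain}(x,i+1)$. The entries at $i$ and $i+1$ have the same $\mathsf{row}$-value by (G1). The entries below $i$ share this value by $V(i)$.

*$W(i+1)$.* Take $x,p,a$ from $W(i)$. For an entry $q$ of $x$ below $i$, (G4), $V(i)$ and (G2) give

$$\mathsf{col}(q)\ne\mathsf{row}(q)=\mathsf{row}(p)=\mathsf{col}(p).$$

Hence $\mathsf{col}(p)\notin a$, and $a':=\mathsf{ins}(a,\mathsf{col}(p))$ satisfies $\mathsf{card}(a')=i+1$.

The node $x$ has an entry at every $t<i+1$. By $U(i+1)$ and Lemma 4.2, there is a node $x'$ whose entries there are the $\mathsf{up}$-images of those of $x$, and whose entry at $i+1$ is $p':=\mathsf{right}(\mathsf{up}(p))$.

Now (G1) gives $\mathrm{Chain}(x',i+1)$, and (G2) gives $\mathsf{Diag}(p')$. By (G3), the entries of $x'$ below $i+1$ satisfy $\mathsf{Above}$. As $\mathsf{up}$ preserves $\mathsf{col}$, each member of $a'$ is the $\mathsf{col}$-value of one of them. So $x',p',a'$ witness $W(i+1)$.

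Finally, $I(k)$ implies $W(k+1)$. For its witness $a$, (N4) shows that $\mathsf{max}(a)$ belongs to $a$ and is not below $k$. It is therefore the required $\mathsf{col}$-value. **Q.e.d. (Lemma 4.3)**

**Proof of Theorem 4.4**

Let $\mathrm{Ax}$ be the universal closure of $B$. Axioms (A1)–(A3) and the rules are complete for first-order logic with equality, and the closures of (A4) and (E2) are derivable. So the two assertions of Lemma 4.3, with hypothesis $\mathrm{Ax}$, have fixed extensional proofs.

For a formula $J$ with one free variable, put

$$J^*(j):=\forall i.\,\exists k.\,\Big(\big(k=i\vee k=\mathsf{ex}(i,j)\big)\wedge\big(J(k)\Leftrightarrow k=\mathsf{ex}(i,j)\big)\Big).$$

Since $\mathsf{ex}(i,j)\ne i$, this is equivalent under $\mathrm{Ax}$ to $\forall i.\,(J(i)\Rightarrow J(\mathsf{ex}(i,j)))$. By (N2), $\mathrm{Ax}\wedge\mathrm{Ind}(J)$ implies each of

$$\mathrm{Ind}(J^*),\qquad J(0+1),\qquad\forall j.\,\big(J^*(j)\Rightarrow J(\mathsf{ex}(0,j))\big).$$

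Fix proofs of these three implications with a predicate letter for $J$.

Put $J_0:=I$ and $J_{m+1}:=J_m^*$. As $J$ occurs only once in $J^*$, the size of $J_m$ is $O(m+1)$. Its free variable occurs a bounded number of times. Substituting $J_m$ for the letter $J$ in the fixed proofs gives proofs of size $O(m+1)$.

Under the hypothesis $\mathrm{Ax}$, derive $\mathrm{Ind}(J_m)$ and $\mathsf{Nat}(\kappa_m)$ for all $m\le n$. Then derive in turn

$$J_n(\kappa_0),\quad J_{n-1}(\kappa_1),\quad\dots,\quad J_0(\kappa_n).$$

These are $O(n)$ steps of size $O(n)$ each. Lemma 4.3 yields $\mathrm{Ax}\Rightarrow\exists p.\,\neg\,\mathsf{col}(p)<\kappa_n$. The passage to $F_n$ is a fixed logical inference into which $\kappa_n$ is substituted. **Q.e.d. (Theorem 4.4)**

**Proof of Lemma 5.1**

Axiom (T2) is cancellation in $\mathbb G$. If $z\approx\mathsf{at}(x,i)$, then $z$ has level $i$ and $z_t=x_t$ for $t<i$. The node $\mathsf{push}(z,p)$ has level $i+1$ and keeps these terms. This gives (T3) and (T4).

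All other axioms except (G4) hold everywhere by definition. So does $\mathsf{col}(p)<\kappa_n$, because $\kappa_n$ denotes $K$.

For (G4), let $((\varphi,\omega,k),v)$ have height at most $R$, with $v_1<v_2$. Both coordinates lie in $\mathrm{Win}(\omega)$, where $\varphi$ is injective. **Q.e.d. (Lemma 5.1)**

**Proof of Lemma 5.4**

If a $(d+1)$-sketch has $d+1$ members, then $h_d$ is the position of its last member. Otherwise $h_d=h_{d+1}$. In both cases the $d$-sketch is an initial part determined by the positions. So $\equiv_{d+1}$ refines $\equiv_d$.

For the rest it suffices to treat one operation. Only (O2) can increase the height, and it does so by at most its cost. We check that the $\equiv_{d+c}$-class of a tuple determines the $\equiv_d$-class of its extension.

*(O1).* The case of a number is clear. The neighborhood of a given center is the same on both sides. Whether a cell $q_i+\delta$ equals this center is recorded in its label.

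*(O2).* Offsets of norm at most $d$ from $p+\delta$ are offsets of norm at most $d+|\delta|$ from $p$.

*(O3).* The new node has the same horizons and sketches as $x$.

*(O5).* The new cell is either the center $\mathsf o$ or a $(d+c)$-visible cell. The class determines which case applies, and the place of the cell in the list.

*(O4).* Let $x'$ be the new node, let $y$ be a node of the old tuple, and put $h:=h_{d+1}(y,x)$. The list $\Delta(y,x')$ arises from $\Delta(y,x)$ by a change at the end of the block of position $t$. If that block ends in $(t,p)$, this pair is deleted. Otherwise it is inserted.

If $t<h$, the block belongs to the $(d+1)$-sketch, and item 3 of Definition 5.2 decides between these cases. If $t\ge h$, the pairs below $h$ do not change. So the class determines the pairs of $\Delta(y,x')$ below $h$, with their cells given as places in the list of visible cells.

If $h<\infty$, then $\Delta(y,x)$ has at least $d+2$ pairs of position at most $h$, so $\Delta(y,x')$ has at least $d+1$. Consequently, $h_d(y,x')$ is the position of the $(d+1)$-st pair below $h$ if there is one, and is $h$ otherwise.

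This determines the $d$-sketches of $(y,x')$ and $(x',y)$. All their cells were $(d+1)$-visible before, so item 3 is inherited. **Q.e.d. (Lemma 5.4)**

**Proof of Lemma 5.6**

A class determines all sorts, numbers, levels and labels of the components, and the equalities between cell components. Two nodes are equal iff their levels agree and $h_0=\infty$. They are related by $\approx$ iff their levels agree and $h_0$ is at least that level. So all predicates are $2$-local.

Number-valued functions are constant on each class and are computed by (O1). The same holds for $\mathsf o$ and for ill-sorted applications. The functions $\mathsf{right}$ and $\mathsf{up}$ use (O2), $\mathsf{root}$ and $\mathsf{at}$ use (O3), and $\mathsf{push}$ uses (O4) followed by (O3).

For the second assertion use induction. A variable is copied at cost $1$ by (O1), (O2) or (O3). For an application of a symbol to $t_1,\dots,t_m$, fix a $\equiv_{sc}$-class. The programs for the $t_i$ have total cost at most $(s-1)c$. By Lemma 5.4, the tuples of their values lie in a single $\equiv_c$-class. On that class the symbol has one truth value, or one program of cost at most $c$. Connectives preserve invariance. **Q.e.d. (Lemma 5.6)**

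**Proof of Lemma 5.7**

The hypothesis implies $R\ge25d^3$. We first treat several cells at once.

*Claim 1.* Let $e,m\ge1$ and $2me+1\le R$. Let $\bar q$ be a list of at most $m$ cells of height at most $R-e$. Then operations of total cost at most $m(2me+2)$ produce from $\bar a$ cells $\bar q'$ with $(\bar a,\bar q)\equiv_e(\bar a,\bar q')$.

*Proof of Claim 1.* Call a cell *old* if it is a center or an $e$-visible cell of $\bar a$. Join two members of $\bar q$ if their distance is at most $e$. Consider each connected component $Z$ of this graph.

Suppose some member of $Z$ is within distance $e$ of an old cell. Then all members are within distance $me$ of that cell. We keep them, setting $q':=q$. The old cell is available at cost at most $e$, so each member is produced at cost at most $e+me$.

Otherwise we move $Z$ to a new sheet. Choose $(S,v)\in Z$, with $S=(\varphi,\omega,k)$. Let $Z^+$ be the set of cells within distance $e$ of $Z$. These cells lie within distance $me$ of $(S,v)$ and have height at most $R$. None of them is old.

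Let $Y\subseteq\mathbb Z$ be the set of their first and second coordinates. Then $Y\subseteq\mathrm{Win}(\omega)$, so $\varphi$ is injective on $Y$.

Put $\omega':=v+(me+1,0)$. For every $(S,w)\in Z^+$ we have

$$0<|w-\omega'|\le2me+1\le R .$$

Hence $Y\subseteq\mathrm{Win}(\omega')$. This window has at most $K$ elements, so the restriction of $\varphi$ to $Y$ extends to an injection $\varphi'$ of the window into $\{0,\dots,K-1\}$. Extend $\varphi'$ by zero.

Choose $k'$ so that the sheet $S':=(\varphi',\omega',k')$ carries no $e$-visible cell of $(\bar a,\bar q)$ and is not used for another component. For $q=(S,w)\in Z$ put $q':=(S',w)$. By (O1) and (O2), this cell is produced at cost at most $2me+2$.

The move preserves all labels on $Z^+$, since neither $Z^+$ nor its image contains a center. It preserves the offsets within $Z$. Both before and after the move, the members of $Z$ have distance greater than $e$ from all other $e$-visible cells. So item 3 of Definition 5.2 holds, and items 1 and 2 are unaffected. *Q.e.d. (Claim 1)*

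If $b$ is a number, use (O1). If $b$ is a cell, use Claim 1 with $m=1$ and $e=d$. Now let $b$ be a node.

*Claim 2.* There are a list $\bar q$ of at most $d$ cells, of height at most $\|(\bar a,b)\|$, and a program $\rho$ of cost at most $6d$, such that $(\bar a,b)\equiv_d(\bar a,\rho(\bar a,\bar q))$.

*Proof of Claim 2.* Among the nodes of $\bar a$, choose $x$ with the largest horizon $h:=h_d(x,b)$. Let $\bar q$ list the cells of the $d$-sketch of $(x,b)$. They are letters of $x$ or of $b$, which gives the bound on their height.

The program $\rho$ starts from $x$ and applies (O4) for each pair of this sketch in turn. The result agrees with $b$ at all positions below $h$, and with $x$ at the others. Next, $\rho$ sets the level to that of $b$. If $h=\infty$, it has produced $b$, and we are done.

If $h<\infty$, choose two different centers that occur in no node of $\bar a$. Let $w$ be an alternating word of length $d+1$ in them. The program multiplies the term at position $h$ by $w$. Call the result $b^*$. The total cost is at most $d+1+2+(d+1)\le6d$.

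Let $y$ be any node of $\bar a$. The lists $\Delta(y,b)$ and $\Delta(y,b^*)$ coincide below position $h$. Each has at least $d+1$ pairs of position at most $h$. For $b$ this holds because $h_d(y,b)\le h$. For $b^*$ it holds because no letter of $w$ cancels in $y_h^{-1}x_hw$.

Hence $(y,b)$ and $(y,b^*)$ have the same horizon $h_d$ and identical $d$-sketches. The same follows for the reversed pairs. So $(\bar a,b)\equiv_d(\bar a,b^*)$. *Q.e.d. (Claim 2)*

Apply Claim 1 to this $\bar q$, with $m:=d$ and $e:=7d$. Its hypotheses hold because $14d^2+1\le25d^3\le R$ and $7d\le25d^3$. At cost at most $16d^3$ we obtain $\bar q'$ with $(\bar a,\bar q)\equiv_{7d}(\bar a,\bar q')$. By Claim 2 and Lemma 5.4,

$$(\bar a,b)\ \equiv_d\ (\bar a,\rho(\bar a,\bar q))\ \equiv_d\ (\bar a,\rho(\bar a,\bar q')).$$

The last component is computed from $\bar a$ at cost at most $16d^3+6d\le25d^3$. **Q.e.d. (Lemma 5.7)**

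**Proof of Corollary 5.8**

There are countably many sheets, and hence countably many programs. Enumerate those of cost at most $25d^3$. Let $G(\bar a):=\pi(\bar a)$ for the first $\pi$ that fits $\bar a$ and satisfies $X(\bar a,\pi(\bar a))$. If there is none, let $G(\bar a):=0$.

By Lemma 5.4, the truth of $X(\bar a,\pi(\bar a))$ depends only on the $\equiv_{26d^3}$-class of $\bar a$, for each of these programs. This gives item 1. Item 2 follows from Lemma 5.7 and the $d$-locality of $X$. **Q.e.d. (Corollary 5.8)**

**Proof of Proposition 6.3**

Let $c_1,\dots,c_m$ be the choice functions without arguments, in their given order, with conditions $A_1(y),\dots,A_m(y)$. Put $E_{kl}:=\forall y.\,(A_k\Leftrightarrow A_l)$. Replace the condition of $c_k$ with

$$A'_k(y):=\big(\exists z.\,A_k(z)\Rightarrow A_k(y)\big)\wedge\bigwedge_{l<k}(E_{kl}\Rightarrow y=c_l).$$

The result is again a choice-condition. We derive $A'_k(c_k)$ for $k=1,\dots,m$. By (A4), it suffices to derive $\exists y.\,A'_k(y)$.

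If no $E_{kl}$ with $l<k$ holds, take a witness for $A_k$, or any element if there is none.

If some $E_{kl}$ holds, take $c_l$. The first conjunct follows from $A'_l(c_l)$. If $E_{kl'}$ also holds for some $l'<k$, then $A_l$ and $A_{l'}$ are equivalent. So $c_l=c_{l'}$ follows from the formulas already derived.

There are $O(m^3)$ cases, each with a derivation of polynomial size. The formulas $A'_k(c_k)$ yield the old axioms (A4) and (E2) for the $c_k$. **Q.e.d. (Proposition 6.3)**

**Proof of Theorem 6.4**

Write the sentence as $\exists\bar v.\,H$ with $H$ quantifier-free. Restrict the signature to the symbols of the proof, and add a constant, to be replaced with a variable at the end.

Apply § 3.3 to the proof, to the formulas $\exists y.\,A_k$, and to the axioms (E2) for all pairs $l\le k$. For each matrix $M$ take a function symbol $G_M$. We now regard $Q_M(\bar t)$ as an abbreviation of $M(\bar t,G_M(\bar t))$.

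Each symbol $g$ among the $G_M$ and the $f_k$ has a quantifier-free condition $C_g(\bar x,y)$, namely $M$ or $A_k^\circ$. List these symbols as $g_1,\dots,g_w$, where $w=O(s^2)$. Order them as in the proof of Theorem 6.1, but place the symbols from the antecedents of (E2) for $l\le k$ before $f_k$ as well. Then $C_{g_j}$ contains only earlier symbols.

The *laws of stage $j$* are:

- $\neg H$;
- $C_g(\bar x,y)\Rightarrow C_g(\bar x,g(\bar x))$, for $g\in\{g_1,\dots,g_j\}$;
- the translated (E2), for choice functions among $g_1,\dots,g_j$.

Let $\Gamma(j,e)$ be the set of their instances by closed terms of depth at most $e$ over the signature extended by $g_1,\dots,g_j$. Constants have depth $0$.

*Claim 1.* $\Gamma(w,s(s+1))$ has no model.

*Proof of Claim 1.* In a model, define the height of an element as the least depth of a closed term denoting it. With $D:=s$ and $R:=s(s+1)$, facts (a) and (b) in the proof of Theorem 6.1 hold. The translations of (A4) and (E2) are instances of laws. So the induction given there applies. It yields an assignment of height at most $R$ that satisfies $H$, contrary to the law $\neg H$. *Q.e.d. (Claim 1)*

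*Claim 2.* Let $j\ge1$. Let $N$ be the total size of $\Gamma:=\Gamma(j,e)$ with abbreviations unfolded, and put $e':=(3^N+2)N$. If $\Gamma(j-1,e')$ has a model, so does $\Gamma$.

*Proof of Claim 2.* In the given model, define heights by closed terms without $g_j$. Call an element *low* if its height is at most $e'$, and *very low* if it is at most $e'-N$. For $f_k$ among $g_1,\dots,g_j$, put

$$X_k(\bar a):=\{\,b\text{ low}\mid A_k^\circ(\bar a,b)\,\}.$$

For very low $\bar a,\bar a'$, the translated antecedent of (E2) holds iff $X_k(\bar a)=X_l(\bar a')$. Indeed, it says that the two conditions agree at a certain low element $G_M(\bar t)$. By the law for $G_M$, this implies that they agree at every low element.

Define the *key* of $\bar a$ to be $X_k(\bar a)$ if $g_j$ is $f_k$, and $\bar a$ itself if $g_j$ is some $G_M$. We keep a table, initially empty, that assigns to finitely many keys a value and a mark $1$ or $2$. We interpret $g_j(\bar a)$ as the value at the key of $\bar a$, or as the added constant if there is no entry.

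We maintain this invariant: a value stored at the key of $\bar a$ satisfies $C_{g_j}(\bar a,\cdot)$ if any low element does.

Each update below stores the current value of a term of $\Gamma$. After $u$ updates, all these terms therefore have values of height at most $(u+1)N$. As long as $u\le3^N$, the values are very low, and the instances in $\Gamma$ of the laws of stage $j-1$ are true. A false member of $\Gamma$ then has one of two forms.

1. $C_{g_j}(\bar a,b)$ holds, but $C_{g_j}(\bar a,g_j(\bar a))$ does not. By the invariant, the key of $\bar a$ has no entry. Store $b$ there, with mark $1$.
2. $g_j$ is $f_k$, and $X_k(\bar a)=X_l(\bar a')$, but $f_k(\bar a)\ne f_l(\bar a')$. Then $l<k$, since equal keys give equal values. Store $f_l(\bar a')$ at the key of $\bar a$, with mark $2$. The law for $f_l$ preserves the invariant. The previous mark was not $2$, because (E2) for the earlier functions makes all such values for the same set equal.

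List the subterms of $\Gamma$ with head $g_j$, placing proper subterms first. There are at most $N$ of them. The *state* is the sequence of marks at their current keys, with $0$ for a missing entry.

An update raises the mark at the key of at least one listed term. Consider the first such term. The earlier listed terms keep their keys and values, and this term keeps its key. So the state increases lexicographically. After fewer than $3^N$ updates, all of $\Gamma$ is true. *Q.e.d. (Claim 2)*

In Claim 2, $e'$ is bounded by a fixed elementary function of $s$ and $e$. Start from Claim 1 and apply Claim 2 contrapositively $w$ times. We find that $\Gamma(0,e)$ has no model for some $e\le2_{O(s^2)}$.

The disjunction of the corresponding instances of $H$ is therefore valid. It follows propositionally from the equality axioms for its subterms, so it has a proof of elementary size in $s$ and $e$. Finally, (A3) yields $\exists\bar v.\,H$. **Q.e.d. (Theorem 6.4)**
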